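# Joint Pricing and Inventory Control with Lost Sales after Price Experiments Stop: Convergence and an Exact Escape Law

Claude

*Autonomous unpublished manuscript*

Learning algorithms for joint pricing and inventory control with lost sales test more prices as the horizon grows. We determine what happens when the tests stop after $n$ periods and the firm thereafter maximizes its sampled profit. We assume linear additive demand, bounded errors with an unknown positive Lipschitz density, and a strongly concave profit with an interior optimal price. Demand is observed either always or in scheduled periods of full stock.

With probability tending to one as $n\to\infty$, the decisions still converge to the optimum. Under backlogging, this probability tends to zero. The convergence is exponentially slow, however. The price first settles at a distance of order $n^{-1/2}$ from the optimum. That distance, multiplied by the logarithm of the escape time, converges to an exponential law with an explicit rate. This gives an explicit regret lower bound of order $1/n$ for the policy, over horizons as long as $e^{O(\sqrt n)}$.

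*Key words:* joint pricing and inventory control, lost sales, certainty equivalence, incomplete learning, local time

## 1. Introduction

A firm that does not know its demand curve may test a few prices and then trust its fitted model. The literature advises against this. The recommended prices can settle before the slope has been learned, and later data then confirm the wrong price. We show that lost sales change this conclusion, and we measure how much they help.

### 1.1. Model Overview, Example and Research Issues

Our starting point is the working-paper version of Chen, Chao and Shi (2021), hereafter CCS. Their algorithm DDC fits a line by least squares, builds a sampled profit from the residuals, and maximizes it. Every stage perturbs the price and explores higher stock levels. CCS prove that the decisions converge and that the average regret is $O(T^{-1/5}(\log T)^{1/4})$.

We ask how much of these two conclusions survives when price perturbation stops for good and the firm refits on all its data after each observation.

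**Example 1.** Let demand be $17/4-p+\epsilon$ for $p\in[1,3]$, with $\epsilon$ uniform on $[-1,1]$. Let the lost-sales penalty be 1 and the holding cost 3. The optimal price is 2. Every nearby price $p$ is optimal for some other line that gives the same demand distribution at $p$, so data collected at $p$ cannot refute it. Nevertheless, the firm leaves such a price. In the limit of Theorem 2, the probability that it is still there at time $T$ is $T^{-|p-2|/(4\pi)}$.

### 1.2. Main Results and Contributions

The results hold for linear demand under Assumption 1, as the number $n$ of test periods grows.

(a) *Convergence survives.* With probability $1-o(1)$, the decision error is at most $(n+\log^2t)^{-1/2+\varepsilon}$ simultaneously for all $t\ge n$ (Theorem 1). Thus finitely many tests suffice for any prescribed confidence.

(b) *The polynomial rate does not survive.* We find the limit law of the time spent at a wrong price, including its constant (Theorem 2). The exponents in (a) are therefore best possible. With $n\asymp\log^2T$ tests, the average regret is $\Omega(1/\log^2T)$.

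(c) *Lost sales are the cause.* Under backlogging, the same policy converges to a wrong interior price with probability $1-o(1)$ (Proposition 3).

With lost sales, the sampled price depends on an empirical quantile. This dependence produces the multimodality that CCS identify as their main obstacle. It also moves the price in a way that no slope estimate can cancel, and those movements eventually free the price.

### 1.3. Literature Review

**Learning with lost sales.** The published version of CCS obtains nearly square-root cumulative regret. Chen, Wang and Zhou (2024) obtain $\tilde O(\sqrt T)$ for concave profits and $\tilde\Theta(T^{3/5})$ without concavity. These algorithms experiment deliberately. The linear fitting step in DDC comes from Besbes and Zeevi (2015).

**Incomplete learning.** The closest work concerns certainty-equivalent control. Lai and Robbins (1982) and den Boer and Zwart (2014) prove that it fails with positive probability; see also Keskin and Zeevi (2018). Proposition 3 is a version of this failure, included for comparison. Slivkins, Xu and Zuo (2025) show that in finite models greedy play can fail exactly when there is a self-confirming wrong action. Our continuous model has an interval of such actions.

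Known positive results draw variation from covariates (Qiang and Bayati 2016) or from a depleting stock (den Boer and Zwart 2015). Neither is present here: the clairvoyant decision is constant.

**Methods.** The underlying heuristic is that a random linear recursion with a positive multiplier of mean one has tail index one (Kesten 1973, Goldie 1991). Lemma 3 is an incremental form of the quantile expansion of Bahadur (1966).

### 1.4. Organization and General Notation

Sections 2 and 3 give the model and policy. Section 4 proves the theorems from two propositions, whose proofs are in the Appendix. Section 5 treats censoring and backlogging.

A bar denotes an average over periods $1,\dots,t$. We write $\langle x\rangle=\sqrt{1+x^2}$, $\ell_t=\sqrt{(\log t)/t}$ and $\operatorname{sgn}0=1$. The symbol $\Rightarrow$ denotes weak convergence. Positive constants $c,C$ depend on the model and, where it appears, on the constant $K$ of Definition 1. Throughout, $n$ is large.

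## 2. Joint Pricing and Inventory Control with Lost Sales

### 2.1. Problem Definition

In period $t$ the firm chooses a price $p_t\in\mathcal P=[p^l,p^h]$, where $p^l>0$. It raises its stock to $y_t\in\mathcal Y=[0,y^h]$. Demand is $d_t=\lambda(p_t)+\epsilon_t$, with i.i.d. errors. Unmet demand is lost, and leftover stock is carried over. With penalty $b\ge0$ and holding cost $h>0$, the profit is
$$\Pi(p,y,d)=p\min\{d,y\}-b(d-y)^+-h(y-d)^+.$$
Let $Q(p,y)=\mathbb E\,\Pi(p,y,\lambda(p)+\epsilon)$ and $G(p)=\max_yQ(p,y)$. Until §5, the firm observes $d_t$.

### 2.2. Clairvoyant Optimal Policy and Main Assumptions

**Assumption 1.**

(i) $\lambda(p)=\alpha-\beta p$ with $\beta>0$.

(ii) The error has mean zero, variance $\sigma^2$, distribution function $F$ and support $[l,u]$. Its density $f$ is positive and Lipschitz on $[l,u]$. Also $\lambda(p^h)+l>0$ and $y^h\ge\lambda(p^l)+u$.

(iii) $G''<0$ on $\mathcal P$, and the maximizer $p^*$ is interior.

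The firm knows none of $\alpha,\beta,F$. Put
$$q(p)=\frac{b+p}{b+p+h},\qquad z(p)=F^{-1}(q(p)),\qquad S(z)=\mathbb E(\epsilon-z)^+.$$
Then $G'(p)=\alpha-2\beta p-S(z(p))$. The clairvoyant uses $p^*$ and $y^*=\lambda(p^*)+z^*$, where $z^*=z(p^*)$. The average regret is
$$\mathcal R(T)=G(p^*)-\frac1T\,\mathbb E\sum_{t\le T}Q(p_t,y_t).$$

Our results involve the quantities
$$B=\frac{1-q(p^*)}{f(z^*)},\qquad \kappa=-G''(p^*)=2\beta-Bq'(p^*),\qquad A=\frac{p^*}{\kappa},$$
$$\psi(\epsilon,z)=\min\{\epsilon,z\}+B\,\mathbb 1\{\epsilon>z\},\qquad \omega^2=\min_{c_0,c_1}\mathbb E\big(\psi(\epsilon,z^*)-c_0-c_1\epsilon\big)^2 .$$
Since $\psi(\cdot,z^*)$ jumps inside the support, $\omega>0$.

## 3. Greedy Data-Driven Algorithm

The algorithm, called GDD, has the single parameter $n$.

**Step 0: Pilot.** For $t\le n$, alternate the prices $p^l$ and $p^h$, and stock $y^h$.

After each period $t\ge n$, perform the following steps.

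**Step 1: Estimation.** Fit $\hat\alpha_t-\hat\beta_tp$ to $(p_s,d_s)_{s\le t}$ by least squares.

**Step 2: Optimization.** Let $(p_{t+1},\hat y_{t+1})$ be any measurable maximizer over $\mathcal P\times\mathcal Y$ of
$$\hat Q_t(p,y)=\frac1t\sum_{s\le t}\Pi\big(p,\,y,\,d_s-\hat\beta_t(p-p_s)\big).$$

**Step 3: Implementation.** Charge $p_{t+1}$, and order up to $\hat y_{t+1}$ if stock is below that level.

The function $\hat Q_t$ is the residual-based sampled profit of CCS, computed from all the data.

## 4. Main Results and Performance Analysis

**Theorem 1 (Convergence of Decisions).** *Under Assumption 1, fix $\varepsilon\in(0,1/2)$. With probability tending to one as $n\to\infty$, GDD satisfies*
$$|p_{t+1}-p^*|+|\hat y_{t+1}-y^*|\le(n+\log^2t)^{-1/2+\varepsilon}\qquad\text{for all }t\ge n.$$
*On the same event, for all $T\ge n$,*
$$G(p^*)-\frac1T\sum_{t\le T}Q(p_t,y_t)\le C\Big(\frac nT+(n+\log^2T)^{-1+2\varepsilon}\Big).$$

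Define the early price error and the escape time by
$$\Delta_n=\sqrt n\,(\bar p_{n^4}-p^*),\qquad \tau_n=\inf\{t\ge n^4:\ |\bar p_t-p^*|\le\tfrac12|\bar p_{n^4}-p^*|\}.$$
Let $\varsigma^2=[(p^l-p^*)^2+(p^h-p^*)^2]/2$ and $\Delta\sim N(0,A^2\sigma^2/\varsigma^2)$. Set
$$\nu=\frac{\omega}{\pi\sigma p^*}.$$

**Theorem 2 (Escape Law and Regret Lower Bound).** *Under Assumption 1, the following hold for GDD as $n\to\infty$.*

(a) *For a standard exponential variable $\mathcal E$ independent of $\Delta$,*
$$\Big(\Delta_n,\ \frac{\log\tau_n}{\sqrt n}\Big)\Rightarrow\Big(\Delta,\ \frac{\mathcal E}{\nu|\Delta|}\Big).$$

(b) *If $T/n^3\to\infty$ and $(\log T)/\sqrt n\to\theta\in[0,\infty)$, then*
$$\sqrt n\,(p_T-p^*)-\Delta_n\mathbb 1\{\tau_n>T\}\to0\quad\text{in probability}.$$

(c) *For such $T$,*
$$\liminf_{n\to\infty}\ n\,\mathcal R(T)\ \ge\ \frac\kappa2\,\mathbb E\big[\Delta^2e^{-\nu\theta|\Delta|}\big]>0.$$

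On this scale, learning is all or nothing. At time $T$ the firm has either kept its entire early error or removed it.

### 4.1. Key Ideas in the Analysis

Let $v_t=p_t-p^*$ and $w_t=p_{t+1}-\bar p_t$. Define
$$J_t=\sum_{s\le t}(p_s-\bar p_t)^2,\qquad N_t=\sum_{s\le t}(p_s-\bar p_t)\epsilon_s,\qquad e_t=\hat\beta_t-\beta=-\frac{N_t}{J_t}.$$
For $t\ge n$ we have $cn\le J_t\le Ct$, and
$$\bar p_{t+1}-\bar p_t=\frac{w_t}{t+1},\quad J_{t+1}-J_t=\frac{t\,w_t^2}{t+1},\quad N_{t+1}-N_t=\frac{t\,w_t(\epsilon_{t+1}-\bar\epsilon_t)}{t+1},\tag{1}$$
$$e_t-e_r=-\big[N_t-N_r+e_r(J_t-J_r)\big]/J_t.\tag{2}$$
Let $M_t=\sum_{s=n}^{t-1}\frac{s}{s+1}w_s\epsilon_{s+1}$, which is a martingale. Finally, set
$$F_t(z,e)=\frac1t\sum_{s\le t}\mathbb 1\{\epsilon_s+ev_s\le z\},\qquad S_t(z,e)=\frac1t\sum_{s\le t}(\epsilon_s+ev_s-z)^+,$$
and $\tilde F_t(z,e)=F_t(z,e)-\frac1t\sum_{s\le t}F(z-ev_s)$.

**Lemma 1.** *With probability $1-o(1)$, the following hold for every $t\ge n$.*

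(E1) $|\bar\epsilon_t|\le C\sqrt{(\log\log t)/t}$.

(E2) $|\tilde F_t(z,e)-\tilde F_t(z',e')|\le C\big(\ell_t\sqrt{|z-z'|+|e-e'|}+\ell_t^2\big)$ *for all $z,z'$ and all $|e|,|e'|\le1$.*

(E3) $|N_n|+|M_t|\le\sqrt{J_t}\log J_t$.

Let $\zeta_t$ be the smallest $q(\bar p_t)$-quantile of $F_t(\cdot,e_t)$. Our state variable is
$$Z_t=\bar p_tN_t+J_tg_t,\qquad\text{where}\quad g_t=\alpha-2\beta\bar p_t+\bar\epsilon_t-S_t(\zeta_t,e_t).\tag{3}$$
Thus $Z_t/J_t$ is the sampled marginal profit at the historical mean price.

**Lemma 2.** *If (E1) and (E2) hold at $t$ and $|e_t|\le c$, then*
$$|v_{t+1}|+|\hat y_{t+1}-y^*|+|\zeta_t-z(\bar p_t)|\le C(|e_t|+\ell_t),$$
$$v_{t+1}=-Ae_t+O(e_t^2+|e_t\bar v_t|+\ell_t),\qquad g_t=G'(\bar p_t)+O(e_t^2+\ell_t).$$

Fix $\delta\in(0,10^{-3}]$. For a level $j\ge cn$, put
$$\varrho=j^{-1/2+\delta},\qquad \eta=j^{-1/20},\qquad m=\lfloor\eta^2j^2\rfloor.$$

**Definition 1 (Regular Time).** Given a constant $K$, a time $t\ge n$ is *regular at level $j$* if (E1) and (E2) hold at $t$ and
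$$j\le J_t\le Kj,\qquad j^{2-\delta}\le t\le\exp(Kj^{1/2+2\delta}),\qquad |e_t|+|\bar v_t|\le K\varrho.$$

The central estimate is a discrete Tanaka formula. It says that the local time of $Z$ at zero grows like $c_*\log t$, where $c_*=\sigma A\omega/\pi$.

**Proposition 1.** *Let $r_0\ge j^3$ be a regular stopping time, let $\chi$ be the next irregular time, and put $r_k=r_0+km$. There are $\phi_i\in[-1,1]$, known at time $r_i$, with $|\phi_i-\operatorname{sgn}Z_{r_i}|\le1/|Z_{r_i}|$, such that for $r_k<\chi$,*
$$|Z_{r_k}|=|Z_{r_0}|+\sum_{i<k}\phi_i\Big[\bar p_{r_i}(M_{r_{i+1}}-M_{r_i})+g_{r_{i+1}}(J_{r_{i+1}}-J_{r_i})\Big]+c_*\log\frac{r_k}{r_0}+\mathrm{err}_k.\tag{4}$$
*Conditionally on the history at $r_0$,*
$$\mathbb E\max_k|\mathrm{err}_k|+\mathbb E\sum_{r_0\le t<\chi}|w_t\bar\epsilon_t|\le j^{0.46}.\tag{5}$$

### 4.2. Proving the Convergence of Decisions

**Proof of Theorem 1.** Let $\mathcal G_n$ be the event that, for every $t\ge n$, conditions (E1)–(E3) hold and
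$$\log t\le J_t^{1/2+2\delta},\qquad |N_t|\le J_t^{1/2+\delta}.\tag{6}$$
Let $\chi^*$ be the first time one of these conditions fails. For $j=2^iJ_n$, $i\ge0$, let $T_j$ be the first $t\ge n$ with $J_t\ge j$. Put
$$\mathcal I_j=\{n\le t<\chi^*:\ j\le J_t<2j\},\qquad r_0=\lceil j^3\rceil T_j.$$

On $\mathcal I_j$, Lemma 2 gives $|v_{t+1}|\le C\varrho$. After time $r_0$, the first $T_j$ prices contribute $O(j^{-3})$ to $\bar v_t$. Hence every $t\in\mathcal I_j$ with $t\ge r_0$ is regular, for a fixed $K$.

In (4), the terms $|Z|$ and the total contribution of $g$ are $O(j\varrho)$. By Doob's inequality, the martingale sum has expected maximum $O(\sqrt j)$. Therefore $\mathbb E\log(\chi/r_0)\le Cj^{1/2+\delta}$.

For the part of $\mathcal I_j$ before $r_0$, Cauchy–Schwarz, (E1) and (6) give $\sum|w_t\bar\epsilon_t|\le C\sqrt j\log j$. Using (5) and Markov's inequality, we obtain
$$\sum_{t\in\mathcal I_j}\frac1t\le 2j^{1/2+3\delta/2},\qquad \sum_{t\in\mathcal I_j}|w_t\bar\epsilon_t|\le C\sqrt j\log j,$$
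except with probability $Cj^{-\delta/2}$. These probabilities sum to $o(1)$ over the levels.

Suppose these bounds and Lemma 1 hold, and $\chi^*<\infty$. Summing over $j\le J_{\chi^*}$ and using (1) and (E3) gives
$$\log\chi^*\le CJ_{\chi^*}^{1/2+3\delta/2},\qquad |N_{\chi^*}|\le C\sqrt{J_{\chi^*}}\log J_{\chi^*}.$$
So (6) holds at $\chi^*$, a contradiction. Thus $\mathbb P(\mathcal G_n)\to1$.

On $\mathcal G_n$, we have $|e_t|\le C(n+\log^2t)^{-1/2+3\delta}$. Taking $\delta\le\varepsilon/4$, Lemma 2 proves the first claim.

Demand is bounded away from zero, so $y_t$ lies between $\hat y_t$ and the largest of the last $C$ targets. The loss in $Q$ is at most quadratic in the distance from $(p^*,y^*)$. Summing proves the second claim. ∎

### 4.3. Proving the Escape Law

From now on in this section, $j=n\varsigma^2/2$. On $\mathcal G_n$ we have $|v_t|\le C\varrho$ for all $t>n$. Hence, if $K$ is large, every $t\ge j^{2-\delta}$ with $j\le J_t\le Kj$ is regular.

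**Proposition 2.** *There is a deterministic $t_2\in[j^3,2j^3]$ such that $\sqrt n\,\bar v_{t_2}\Rightarrow\Delta$, while $J_{t_2}/n\to\varsigma^2$ and $Z_{t_2}/\sqrt n\to0$ in probability.*

We use three standard facts.

- Martingales with uniformly vanishing jumps, whose predictable variations converge in probability to a fixed linear function, converge to Brownian motion.
- Suppose adapted integrands converge jointly with their integrators in the Skorokhod topology. If the integrators are martingales with bounded expected quadratic variation, the stochastic integrals converge jointly with them (Kurtz and Protter 1991).
- Let $X$ be Brownian motion from zero with variance rate $s_0^2$ and drift $\mu_0\ne0$. Its local time $L=|X|-\int\operatorname{sgn}(X)\,dX$ is positive at positive times, and $L(\infty)$ is exponential with mean $s_0^2/|\mu_0|$. A fixed level below $L(\infty)$ is almost surely attained at a unique time, at which $X=0$.

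**Proof of Theorem 2.** *Time change.* Let $t(s)$ be the first $t\ge t_2$ with $J_t\ge J_{t_2}+sn$. It is finite on $\mathcal G_n$. Fix $s_1<\infty$. With probability $1-o(1)$, all times in $[t_2,t(s_1+1)]$ are regular for a suitable $K$.

On this interval, (1), Cauchy–Schwarz and Lemma 2 give
$$\bar v_t=\bar v_{t_2}+O(1/n),\qquad g_t=-\kappa\bar v_{t_2}+O(\varrho^2).\tag{7}$$
By (3), (5) and Proposition 2, uniformly on the interval,
$$Z_t=p^*(M_t-M_{t_2})-\kappa\bar v_{t_2}(J_t-J_{t_2})+o_P(\sqrt n).$$
Apply the first fact conditionally on the history at $t_2$. It gives $Z_{t(\cdot)}/\sqrt n\Rightarrow X$, jointly with $\sqrt n\,\bar v_{t_2}\Rightarrow\Delta$. Given $\Delta$, the process $X$ is Brownian motion with variance rate $(p^*\sigma)^2$ and drift $-\kappa\Delta$.

Now divide (4) by $\sqrt n$, with $r_0=t_2$. Each block raises $J$ by at most $Cm\varrho^2=o(n)$. Replace $\phi_i$ by $\phi(Z_{r_i}/\sqrt n)$, where $\phi$ is continuous, bounded by one, and equal to the sign function outside $[-\varepsilon,\varepsilon]$. The sum then converges to $\int\phi(X)\,dX$, by the second fact for its martingale part and by Riemann summation for its drift.

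The replacement error has predictable variation and drift bounded, in the limit, by a multiple of the time $X$ spends in $[-2\varepsilon,2\varepsilon]$. This time vanishes as $\varepsilon\to0$. Hence, jointly and locally uniformly,
$$c_*\log t(s)/\sqrt n\Rightarrow L(s).\tag{8}$$
Given $\Delta$, the variable $L(\infty)/c_*$ is exponential with rate $c_*\kappa|\Delta|/(p^*\sigma)^2=\nu|\Delta|$. Pass to a Skorokhod representation of these limits, and take $T$ as in (b).

*Case $L(\infty)>c_*\theta$.* Choose $s_1$ with $L(s_1)>c_*\theta$. Then $T<t(s_1)$ for large $n$, so (7) holds through time $T$. By (8), $(J_T-J_{t_2})/n$ tends to the unique $s$ with $L(s)=c_*\theta$. There $X(s)=0$, so $Z_T=o_P(\sqrt n)$.

By (3), (7) and Lemma 2, this says $\sqrt n\,v_{T+1}\to\Delta$. Taking $T=n^4$ in (7) also gives $\Delta_n\to\Delta$. Hence $\tau_n>T$ in this case.

*Case $L(\infty)<c_*\theta$.* Put $r=t(s_1)$. By (8), $(\log r)/\sqrt n$ has a limit in $(0,\theta)$. During $[r,r+n^3]$, the change in $\bar v_t$ and the sum of $|w_t\bar\epsilon_t|$ are therefore exponentially small in $\sqrt n$.

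Also $N_{t_2}=O_P(\sqrt n)$, by (3) and Proposition 2. Doob's inequality on dyadic levels of $J$ gives
$$\sup_{t\ge r}|M_t-M_{t_2}|/J_t=O_P\big((s_1n)^{-1/2}\big).$$
By (5) and Lemma 2, $|v_{t+1}|\le|\bar v_{t_2}|/3$ throughout these $n^3$ periods. The exceptional probability vanishes as $n\to\infty$ and then $s_1\to\infty$.

It follows that $|w_t|\ge|\bar v_{t_2}|/2$ in these periods, so $J_{r+n^3}\ge n^{1.9}$. On $\mathcal G_n$, all later price errors are at most $n^{-0.9}$. Since $(r+n^3)/T\le1/n$, both $\sqrt n\,v_{T+1}$ and $\sqrt n\,\bar v_T$ tend to zero. Hence $\tau_n\le T$.

The two cases prove (a) and (b). For (c), use
$$G(p^*)-Q(p,y)\ge G(p^*)-G(p)=(\kappa/2+o(1))(p-p^*)^2.$$
Apply (b) and Fatou's lemma along an arbitrary sequence of times in $[\varepsilon T,T]$, and let $\varepsilon\to0$. ∎

## 5. Discussions

**Censored demand.** Suppose only sales are seen. Stock $y^h$ in the periods $o_k=\lceil k^{5/4}\rceil$, so that sales equal demand there. Run GDD on these observations alone, and charge its $k$th price throughout $(o_{k-1},o_k]$. Use its current stock target in the other periods. This takes $O(T^{4/5})$ full-stock periods and no price tests after the pilot.

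The sequence of recommendations has exactly the law analyzed above. The decision bound of Theorem 1 and Theorem 2(a,b) therefore hold with time counted in observations. Theorem 2(c) holds in calendar time with $4\theta/5$ in place of $\theta$, provided $T^{4/5}/n^3\to\infty$.

**Backlogging.** With backlogging and unconstrained targets, the sampled inventory cost does not depend on price. GDD then maximizes $p(\hat\alpha_t-\hat\beta_tp)$.

**Proposition 3.** *In the backlog model, suppose Assumption 1(i,ii) holds and $p^*=\alpha/(2\beta)$ is interior. With probability $1-o(1)$, the price converges to a limit $p_\infty$. Moreover $\sqrt n\,(p_\infty-p^*)\Rightarrow\Delta$, computed with $\kappa=2\beta$. In particular, $\mathbb P(p_t\to p^*)\to0$ as $n\to\infty$.*

**Scope.** The lower bound concerns GDD and is not a minimax bound. We have not proved it for $n=o(\log^2T)$, and we make no claim for nonlinear $\lambda$.

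## References

Bahadur, R. R. 1966. A note on quantiles in large samples. *Ann. Math. Statist.* 37.

Besbes, O., A. Zeevi. 2015. On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. *Management Sci.* 61.

Chen, B., X. Chao, C. Shi. 2021. Nonparametric learning algorithms for joint pricing and inventory control with lost sales and censored demand. *Math. Oper. Res.* 46.

Chen, B., Y. Wang, Y. Zhou. 2024. Optimal policies for dynamic pricing and inventory control with nonparametric censored demands. *Management Sci.* 70.

den Boer, A. V., B. Zwart. 2014. Simultaneously learning and optimizing using controlled variance pricing. *Management Sci.* 60.

den Boer, A. V., B. Zwart. 2015. Dynamic pricing and learning with finite inventories. *Oper. Res.* 63.

Goldie, C. M. 1991. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1.

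Keskin, N. B., A. Zeevi. 2018. On incomplete learning and certainty-equivalence control. *Oper. Res.* 66.

Kesten, H. 1973. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.

Kurtz, T. G., P. Protter. 1991. Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.* 19.

Lai, T. L., H. Robbins. 1982. Iterated least squares in multiperiod control. *Adv. Appl. Math.* 3.

Qiang, S., M. Bayati. 2016. Dynamic pricing with demand covariates. arXiv:1604.07463.

Slivkins, A., Y. Xu, S. Zuo. 2025. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

# APPENDIX

## A: The Sampled Problem

**Proof of Lemma 1.** (E1) follows from the law of the iterated logarithm.

For (E2), note that $\tilde F_t$ vanishes when $|z|\ge C$. Take a grid of mesh $1/t$ in $(z,e)$. For two grid points at distance $d$, the difference of $t\tilde F_t$ is a sum of bounded martingale differences, each with conditional variance at most $Cd$. The martingale Bernstein inequality gives (E2) for that pair, except with probability $t^{-10}$. Sum over the $O(t^4)$ pairs and over $t\ge n$. Off the grid, sandwich $F_t(z,e)$ between grid values $F_t(z_0\pm C/t,e_0)$.

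For (E3), Doob's and Chebyshev's inequalities bound the failure probability on $\{j\le J_t<2j\}$ by $C/\log^2j$. Sum over $j=2^iJ_n$. ∎

Two consequences of (E2) will be used repeatedly. First, $|\tilde F_t|\le C\ell_t$, and integration gives the same bound for the centered version of $S_t$. Second, the jumps of $F_t(\cdot,e)$ are $O(\ell_t^2)$. Thus $F_t=q+O(\ell_t^2)$ at any $q$-quantile.

**Proof of Lemma 2.** Substitute $y=\lambda(p^*)-\hat\beta_t(p-p^*)+z$. Then
$$\hat Q_t=p(\hat\alpha_t-\hat\beta_tp)-(b+p)S_t(z,e_t)-\frac ht\sum_{s\le t}(z-\epsilon_s-e_tv_s)^+.$$
For fixed $p$, the maximizing $z$ are the $q(p)$-quantiles of $F_t(\cdot,e_t)$. They lie in a compact subinterval of $(l,u)$. There, Taylor's formula gives
$$F_t(z,e)=F(z-e\bar v_t)+O(e^2+\ell_t),\qquad S_t(z,e)=S(z-e\bar v_t)+O(e^2+\ell_t).$$
Each such quantile is therefore $z(p)+e_t\bar v_t+O(e_t^2+\ell_t)$. In particular, the constraint $y\in\mathcal Y$ is slack, and the claims about $\zeta_t$ and $g_t$ follow.

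Let $z_t$ correspond to $(p_{t+1},\hat y_{t+1})$. At this point the derivative in $p$, with $z$ fixed, is
$$\hat\alpha_t-2\hat\beta_tp_{t+1}-S_t(z_t,e_t)=G'(p_{t+1})-e_t(2p_{t+1}-\bar p_t)+O(e_t^2+\ell_t).\tag{9}$$
Its sign excludes both endpoints of $\mathcal P$, so it vanishes. The remaining claims follow from $|G'(p)|\ge c|p-p^*|$ and $G'(p^*+v)=-\kappa v+O(v^2)$. ∎

**Lemma 3.** *Let $t$ be regular. Suppose $z-z^*$, $z'-z^*$, $e$ and $e'$ are $O(\varrho)$. Put $\Phi=F_t(z,e)-F_t(z',e')$. Then*
$$|S_t(z,e)-S_t(z',e')+B\Phi|\le C\Big(\varrho|\Phi|+|e-e'|\sqrt{j/t}+\ell_t\sqrt{|\Phi|+|e-e'|}+\ell_t^2\Big).$$

**Proof.** Put $d=z-z'-(e-e')\bar v_t$ and $E=|e-e'|\sqrt{J_t/t}$. The differences between the thresholds $z-ev_s$ and $z'-e'v_s$ have mean $d$ and mean absolute deviation at most $E$. By (E2) and the Lipschitz property of $f$,
$$\Phi=f(z^*)d+O\big(\varrho|d|+E+\ell_t\sqrt{|d|+|e-e'|}+\ell_t^2\big).$$
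This implies $|d|\le C(|\Phi|+|e-e'|+\ell_t^2)$.

Next, $S_t(z,e)=S_t(z'+d,e')+O(E)$. Integrating $1-F_t(\cdot,e')$ from $z'$ to $z'+d$ gives
$$S_t(z,e)-S_t(z',e')=-(1-q(p^*))d+O(\varrho|d|+E).$$
Eliminate $d$ between the two expansions. ∎

Since (9) vanishes, $Z_t/J_t=2\hat\beta_tw_t+S_t(z_t,e_t)-S_t(\zeta_t,e_t)$. Apply Lemma 3 with $\Phi=q(p_{t+1})-q(\bar p_t)+O(\ell_t^2)$, and use $\ell_t\sqrt{|w_t|}\le\eta|w_t|+\ell_t^2/\eta$. Together with Lemma 2, this shows that at regular times
$$Z_t/J_t=\kappa w_t+O\big(\eta(|w_t|+j/t)\big),\qquad |w_t|+|g_t|+|Z_t|/j\le C\varrho.\tag{10}$$

## B: The Motion over One Block

Let $r$ be a regular stopping time and $\chi$ the next irregular time. Norms and expectations in this section are conditional on the history at $r$. Define
$$a=\frac{J_r^2}r,\qquad x=\frac{Z_r}a,\qquad \gamma=\frac{j^2}r+j\sqrt{\frac{\log\log r}r},\qquad \gamma'=j^{1+\delta}\ell_r.$$
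Both $\gamma$ and $\gamma'$ are at most $j^{2\delta}$, and $a\eta^2\asymp m/r$.

Let $\mathcal T=\{t:r\le t\le r+m,\ t<\chi\}$. A superscript "max" denotes the largest absolute value on $\mathcal T$. Put $W=1+(r/j)w^{\max}$. For a constant $x_0$,
$$V(x):=\operatorname{Var}\big(Ax\epsilon+\psi(\epsilon,z^*)\big)=\sigma^2(Ax+x_0)^2+\omega^2.$$
Thus $V(x)\asymp\langle x\rangle^2$ and $\int_{\mathbb R}dx/V(x)=1/c_*$.

**Lemma 4.** *There are bounded martingale differences $\tilde\psi_s$ and a martingale $(\mu_t)_{r\le t\le r+m}$ such that, on $\mathcal T$,*
$$\frac{Z_t}a=x+\mu_t+D_t+R_t,\qquad \mu_t=\frac{\bar p_r}a(M_t-M_r)+\frac1{J_r}\sum_{s=r+1}^t\tilde\psi_s,\qquad D_t=\frac{g_t(J_t-J_r)}a.$$
*With $\mu=\mu_{r+m}$ and $Y=D^{\max}+R^{\max}$, the following hold.*

(a) $\|W\|_4\le C\langle x\rangle$ *and* $\|\max_t|\mu_t|+Y\|_4\le C\eta\langle x\rangle$.

(b) $\mathbb E\mu^2=(1+O(\eta))\,mV(x)/J_r^2$.

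(c) $\|D^{\max}\|_2\le C\eta^2\varrho a\langle x\rangle^2$ *and* $\|R^{\max}\|_2\le C\eta^2\big(\eta\langle x\rangle^{1/2}+\gamma\langle x\rangle+\gamma'\big)$.

(d) *The overshoot past zero, $\Omega=(-\operatorname{sgn}(x)(x+\mu))^+$, satisfies* $\|\Omega\|_2\le C\eta(1+\|Y\|_2)$.

**Proof.** *Step 1: Elementary bounds.* For $t\in\mathcal T$, (1), (10) and (E1) give $J_t-J_r\le\eta j$ and
$$\frac rj|\bar p_t-\bar p_r|+\frac1a\sum_{s\in\mathcal T}|w_s\bar\epsilon_s|\le C\eta^2\gamma W,\qquad \frac\varrho a(J_t-J_r)\le C\min\{\eta W,\ \eta^2\varrho aW^2\}.\tag{11}$$

*Step 2: New observations.* Put $\xi_s=\zeta_r-e_rv_s$ and $\Psi_t=\frac1t\sum_{s\le t}\psi(\epsilon_s,\xi_s)$. Then
$$\Psi_t=\bar\epsilon_t-S_t(\zeta_r,e_r)+B(1-F_t(\zeta_r,e_r)).$$
For $s>r$, let $\tilde\psi_s$ be $\psi(\epsilon_s,\xi_s)$ minus its conditional mean. That mean is Lipschitz in $\xi_s$. By (E1) and (E2) at time $r$, it differs from $\Psi_r$ by at most
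$$C\big(\ell_r+\varrho|p_s-\bar p_r|+\varrho\sqrt{j/r}\big).$$
For $s\in\mathcal T$ with $s>r$, we have $|p_s-\bar p_r|\le2Wj/r$, so this bound is at most $C(\gamma W+\gamma')/j$. The same argument applies to $\mathbb 1\{\epsilon_s\le\xi_s\}$.

Let $H$ be $1/j$ times the largest absolute partial sum over the block of either centered sequence. Burkholder's inequality gives $\|H\|_4\le C\eta$. Since $1-r/t\le\eta^2\gamma$,
$$\frac rj(\Psi_t-\Psi_r)=\frac1j\sum_{s=r+1}^t\tilde\psi_s+O\big(\eta^2(\gamma W+\gamma H+\gamma')\big).\tag{12}$$
The analogous formula holds for $F_t(\zeta_r,e_r)-F_r(\zeta_r,e_r)$.

*Step 3: The remainder.* Put $\Theta=H+\eta W+\max_{\mathcal T}|M_t-M_r|/a$. By (2) and (11), $(r/j)|e_t-e_r|\le C\Theta$.

Apply Lemma 3 to $(\zeta_t,e_t)$ and $(\zeta_r,e_r)$. Here
$$\Phi=F_r(\zeta_r,e_r)-F_t(\zeta_r,e_r)+O(|\bar p_t-\bar p_r|+\ell_r^2).$$
Since $(\log t)/j\le\eta^6$, Step 2 gives
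$$\frac rj|\Phi|\le C\big(H+\eta^2(\gamma W+\gamma')+\eta^6\big)\le C\Theta.$$
By the definition of $g$, the difference $g_t-g_r$ equals $\Psi_t-\Psi_r$, up to $O(|\bar p_t-\bar p_r|)$ and the error in Lemma 3. Insert this and (12) into the identity
$$Z_t-Z_r=\bar p_r(N_t-N_r)+(\bar p_t-\bar p_r)N_t+g_t(J_t-J_r)+J_r(g_t-g_r).$$
Using $\sqrt{j/r}\le\eta^2\gamma$ and $\varrho\le\eta^3$, we obtain
$$R^{\max}\le C\eta^2\big(\gamma(W+\Theta)+\gamma'\big)+C\eta^3\big(1+H+\sqrt\Theta\big).\tag{13}$$

In particular, $Y\le C\Theta$, and then (10) gives $W\le C(\langle x\rangle+\Theta)$. Burkholder's inequality gives $\|\Theta\|_4\le C\eta\|W\|_4$. Since $\eta$ is small, $\|W\|_4\le C\langle x\rangle$ and $\|\Theta\|_4\le C\eta\langle x\rangle$. Now (11) and (13) prove (c).

*Step 4: The martingale.* For $s<\chi$, the stated formula gives
$$\mu_{s+1}-\mu_s=\frac{k_s\epsilon_{s+1}+\tilde\psi_{s+1}}{J_r},\qquad k_s=\frac s{s+1}\cdot\frac{\bar p_r\,r\,w_s}{J_r}.$$
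For $s\ge\chi$, define the increment in the same way with $k_s=A(x+\mu_s)$. By (10), in both cases
$$k_s=A(x+\mu_s)+O\big(\eta|x+\mu_s|+\eta+Y\big).$$
Burkholder's inequality and the same absorption as above complete (a), and give $\|k_s-Ax\|_2\le C\eta\langle x\rangle$. Also, $\tilde\psi_s$ is within $C\sqrt\varrho$ in $L^2$ of the centered $\psi(\epsilon_s,z^*)$. This proves (b).

For (d), take $x\ge0$ without loss of generality. When $x+\mu_s=y$, the next increment $\iota$ satisfies $|\iota|\le C(|y|+1+Y)/j$. For $P(y)=((-y)^+)^2$, it follows that
$$P(y+\iota)-P(y)-P'(y)\iota\le\iota^2\mathbb 1\{y\le|\iota|\}\le Cj^{-2}\big(P(y)+(1+Y)^2\big).$$
Take expectations and apply Gronwall's inequality over the $m$ steps. ∎

Write $D,R$ for $D_{r+m},R_{r+m}$ if $\chi>r+m$, and set both to zero otherwise. Define
$$U_r=(j^2/r)\langle x\rangle^{3/4}.$$
Define $U_{r+m}$ in the same way at time $r+m$, with value zero if $\chi\le r+m$. Since time and $J$ increase, $U_{r+m}\le(j^2/r)\langle x+\mu+D+R\rangle^{3/4}$.

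For every increment $\iota$, the second-order Taylor remainder of $\langle x\rangle^{3/4}$ is at most $C\langle x\rangle^{-9/4}|\iota|^3$. Also $V(x)(\langle x\rangle^{3/4})''\le C-c\langle x\rangle^{3/4}$. Lemma 4 therefore gives
$$\mathbb EU_{r+m}-U_r\le\frac mr\Big[C(1+\gamma')+\big(C\gamma+C\varrho a\langle x\rangle-c\big)\langle x\rangle^{3/4}\Big].\tag{14}$$

## C: Proof of Proposition 1

Sums below run over blocks starting at $r=r_k<\chi$. Since $r\ge j^3$ and $\langle x\rangle\le Cr\varrho/j$, we have
$$a\le C/j,\qquad \gamma'\le\eta,\qquad \gamma\langle x\rangle^{1/4}\le\eta.\tag{15}$$

*Step 1: Occupation bounds.* We claim that
$$\mathbb E\sum\frac mr\,a\langle x\rangle^2\le Cj,\qquad \mathbb E\sum\frac mr\langle x\rangle^{3/4}\le Cj^{1/2+2\delta}.\tag{16}$$

Blocks with $|x|<1$ contribute $O(1)$ to the first sum. If $|x|\ge1$, Lemma 4(a) and (10) show that, with conditional probability at least $1/2$, $|w_t|\ge c\langle x\rangle j/r$ throughout $\mathcal T$. In that event, either the block is the last one or $J$ rises by at least $c(m/r)a\langle x\rangle^2$. The total rise is at most $Kj$, and any single summand is at most $Cm\varrho^2\le j$. This proves the first bound.

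For the second bound, sum (14). The term $C\gamma$ is absorbed by $-c$. So is $C\varrho a\langle x\rangle$ when $a\langle x\rangle\le2j^{0.45}$. On the other blocks $\langle x\rangle\ge j^{1.4}$, and the first bound limits their expected contribution to $Cj^{-0.35}\varrho j$. Finally, $U_{r_0}\le Cj\varrho$ and $\sum m/r\le Cj^{1/2+2\delta}$. This proves (16).

*Step 2: A smoothed absolute value.* Define $\varphi$ by
$$\varphi''=2c_*/V,\qquad \varphi(0)=0,\qquad \varphi'(-\infty)=-1.$$
Then $\varphi'(+\infty)=1$, and
$$\varphi'(y)-\operatorname{sgn}y=O(\langle y\rangle^{-1}),\quad \varphi(y)-|y|=O(\log(2+|y|)),\quad \varphi'''(y)=O(\langle y\rangle^{-3}).$$
Use Taylor's formula when $|\mu|\le\langle x\rangle/2$. Otherwise use the first two bounds and the identity $|x+\mu|-|x|-\operatorname{sgn}(x)\mu=2\Omega$. This gives
$$\Big|\varphi(x+\mu)-\varphi(x)-\varphi'(x)\mu-\tfrac12\varphi''(x)\mu^2\Big|\le C\langle x\rangle^{-9/4}|\mu|^3+2\Omega\,\mathbb 1\{|\mu|>\langle x\rangle/2\}.$$
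The last event has probability $O(\eta^4)$. By Lemma 4(a,d), the right side has mean at most $C\eta^3(\langle x\rangle^{3/4}+\|Y\|_2)$.

Also $|\varphi'(y)-\varphi'(x)|\le C|y-x|/\langle x\rangle$ for all $y$. Adding $D+R$ to the argument therefore adds $\varphi'(x)D$, with an error of mean absolute value at most $\|R\|_2+C\eta\|D\|_2$. Finally, Lemma 4(b) gives $\frac a2\varphi''(x)\mathbb E\mu^2=c_*\frac mr(1+O(\eta))$. Altogether,
$$a\varphi(x+\mu+D+R)-a\varphi(x)=a\varphi'(x)(\mu+D)+c_*\frac mr+\frac a2\varphi''(x)(\mu^2-\mathbb E\mu^2)+\mathrm{rem},\tag{17}$$
where, by (15) and Lemma 4(c), the conditional mean of $|\mathrm{rem}|$ is at most
$$C\eta\,\frac mr\big(\langle x\rangle^{3/4}+\varrho a\langle x\rangle^2\big).$$
By (16), the expected sum of these remainders is $O(j^{0.45+2\delta})$.

*Step 3: Summation.* Sum (17) over completed blocks, and take $\phi_i=\varphi'(x)$ in block $i$. Each of the remaining discrepancies from (4) is $O(1)$.

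- The $\tilde\psi$ terms and the centered quadratic terms form martingales of total variance at most $Cj^2/r_0$.
- The derivative of $a\varphi(Z/a)$ in $a$ is $O(\log r)$. Updating $a$ between blocks thus costs at most $Cj^2(\log r_0)/r_0$ in total.
- We have $a\varphi(Z/a)=|Z|+O(a\log r)$ and $\sum_{i<k}m/r_i=\log(r_k/r_0)+O(1)$.

This proves (4), with $\mathbb E\max_k|\mathrm{err}_k|=O(j^{0.45+2\delta})$. By (11), (15) and (16),
$$\mathbb E\sum_{r_0\le t<\chi}|w_t\bar\epsilon_t|\le C\,\mathbb E\sum\frac mr\gamma\langle x\rangle=O(j^{0.45+2\delta}).$$
Hence (5) holds. ∎

## D: Proof of Proposition 2

*Step 1: Up to $t_1=\lceil n^2/\log^6n\rceil$.* Work on the event of Lemma 1. For $n\le t\le t_1$, (1) and Cauchy–Schwarz give $|N_t|\le C\sqrt{J_t}\log n$. By Lemma 2,
$$|e_t|+|v_{t+1}|\le\frac{C\log n}{\sqrt n},\qquad v_{t+1}=-Ae_t+O\Big(\frac{\log^2n}{\sqrt t}\Big).\tag{18}$$
The second estimate uses $|\bar v_t|\le C(n/t+\log n/\sqrt n)$.

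We claim that $|w_t|\le K_1n/t$ for $n\le t\le t_1$, where $K_1=p^h-p^l+1$. Consider the version of $M$ in which each $w_t$ is clipped to this bound. By Azuma's inequality and a union bound, with probability $1-o(1)$ its increment over every $[s,t]\subset[n,t_1]$ is at most $n\log n/\sqrt s$ in absolute value.

Suppose the claim holds before time $t$. Then $J_t-J_s\le Cn^2/s$, and (1) and (2) give $|e_t-e_s|\le C\log n/\sqrt s$. Now
$$w_t=\frac nt(v_{t+1}-\bar v_n)+\frac1t\sum_{s=n}^{t-1}(v_{t+1}-v_{s+1}).$$
By (18), $|w_t|\le(p^h-p^l)n/t+C\log^2n/\sqrt t\le K_1n/t$. This closes the induction.

Also by (18), both $\sum_{n<s\le t_1}v_s^2$ and $t_1\bar v_{t_1}^2$ are $O(n/\log^4n)$. Hence
$$J_{t_1}=n\varsigma^2+o_P(n),\qquad N_{t_1}=\sum_{s\le n}v_s\epsilon_s+o_P(\sqrt n).$$
Since $\bar v_{t_1}=v_{t_1+1}-w_{t_1}$, the central limit theorem and (18) give $\sqrt n\,\bar v_{t_1}\Rightarrow\Delta$.

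*Step 2: From $t_1$ to $t_2$.* With probability $1-o(1)$, time $t_1$ is regular at level $j=n\varsigma^2/2$, and (10) gives $U_{t_1}\le C\log^6n$. Let $t_2$ be the first point of the grid $t_1+km$ that is at least $j^3$. Run blocks until $t_2$, an irregular time, or a grid point with $|Z|>j^{0.45}$.

Before stopping, the term $C\varrho a\langle x\rangle$ in (14) is absorbed by $-c$. So is $C\gamma$, unless $r\le Cj^2\log\log j$. In that range the term multiplies $U_r$ by the deterministic factor $1+Cm\gamma/j^2$. The product of these factors is $\exp(O(\log\log j))$. Dividing by the running product and summing gives
$$\mathbb EU_{\rm stop}+\mathbb E\sum\frac mr\langle x\rangle^{3/4}\le j^{3\delta}.$$

Here $a\ge c/j$. A stop with $|Z|>j^{0.45}$ thus has $U\ge ca^{1/4}|Z|^{3/4}\ge j^{0.08}$, so its probability is $o(1)$.

Before stopping, $a\langle x\rangle^2\le Cj^{13/16}\langle x\rangle^{3/4}$. By Lemma 4(a), the expected rise of $J$, including any incomplete block, is at most $j^{0.82}$. With probability $1-o(1)$ the rise is at most $j^{0.9}$. On $\mathcal G_n$, this excludes an irregular time.

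The process therefore reaches $t_2$ with $|Z_{t_2}|\le j^{0.45}$ and $J_{t_2}-J_{t_1}\le j^{0.9}$. Finally, Cauchy–Schwarz gives $|\bar v_{t_2}-\bar v_{t_1}|\le C\sqrt{j^{0.9}/t_1}=o(n^{-1/2})$. ∎

## E: Proof of Proposition 3

The price expansions of Lemma 2 hold with $\kappa=2\beta$, so Step 1 of Appendix D applies unchanged. Define
$$\Gamma_t=\sum_{s\le t}(p_{t+1}-p_s)(2p_{t+1}-p_s)=J_t+tw_t(\bar p_t+2w_t).$$
Let $\hat\epsilon_{t+1}=\epsilon_{t+1}-\bar\epsilon_t+e_tw_t$ be the prediction error. The least-squares update changes the fitted line at $p$ by
$$\hat\epsilon_{t+1}\Big[\frac1{t+1}+\frac{(p_{t+1}-\bar p_{t+1})(p-\bar p_{t+1})}{J_{t+1}}\Big].$$
When both prices are interior, their first-order conditions give
$$p_{t+2}-p_{t+1}=\frac{\hat\epsilon_{t+1}\Gamma_t}{2\hat\beta_{t+1}(t+1)J_{t+1}}.$$
Substituting in the definition of $\Gamma_{t+1}$ yields
$$\Gamma_{t+1}=\Gamma_t\Big[1+\frac{\hat\epsilon_{t+1}(2p_{t+2}+2p_{t+1}-3\bar p_{t+1})}{2\hat\beta_{t+1}J_{t+1}}\Big].\tag{19}$$

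Let $\chi$ be the first $t\ge t_1$ with $|w_t|>n^{1.1}/t$. For $t_1\le t\le\chi$, (1), (E1) and (E3) give
$$J_t\asymp n,\qquad |e_t|\le C\log n/\sqrt n,\qquad |\bar p_t-\bar p_{t_1}|\le n^{-0.8}.$$
So the prices are interior and close to $p^*$. For $t<\chi$, both $p_{t+2}-p_{t+1}$ and $\hat\beta_{t+1}-\hat\beta_t$ are $O(n^{0.1}/t)$. The bracket in (19) is therefore
$$1+k_t\epsilon_{t+1}+O\big(n^{-1}\sqrt{(\log\log t)/t}\big),$$
where $k_t\asymp1/n$ is known at time $t$.

The conditional mean of $(1+k_t\epsilon_{t+1})^{1/2}$ is at most $e^{-c/n^2}$. By the maximal inequality for nonnegative supermartingales, with probability $1-o(1)$,
$$|\Gamma_t|\le|\Gamma_{t_1}|\,n^{0.02}\exp\Big(\frac{C\sqrt{t\log\log t}}n-\frac{c(t-t_1)}{n^2}\Big)\qquad\text{for all }t_1\le t\le\chi.$$
The exponent is at most $C\log\log n$, and $|\Gamma_{t_1}|\le Cn$. Thus $|\Gamma_t|\le n^{1.03}$.

If $\chi$ were finite, the definition of $\Gamma$ would give $|w_\chi|\le Cn^{1.03}/\chi$, a contradiction. So $\chi=\infty$. By (1), $\bar p_t$ and $p_t$ converge to a common limit within $n^{-0.8}$ of $\bar p_{t_1}$. Since $\sqrt n\,\bar v_{t_1}\Rightarrow\Delta$, the proposition follows. ∎
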